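\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\arccot}{arccot}

\begin{document}
\title{Finite-Action Control of Scalar Diffusions with Log-Concave Marginal
Costs: Order and Regularity of the Switching Boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the minimization of an expected terminal cost for a scalar
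diffusion steered by finitely many bounded, uniformly nondegenerate,
state-independent drift--variance pairs. Miao recently showed that the optimal
actions occupy ordered intervals for a class of smooth uniformly convex costs.
We obtain ordered intervals for costs of at most exponential growth that first
decrease and then increase, provided the positive and negative parts of their
derivative are log-concave. The cost may be nonconvex or discontinuous, and the
coefficients need only be measurable in time. The optimal actions follow an
explicit arc of the convex hull of the action points. Among nonmonotone,
locally absolutely continuous costs of this shape and growth, log-concavity is
necessary for the order to hold for every action set. If the coefficients are
Lipschitz in time, every switch is transversal. For each H\"older exponent
below one this can fail, even for a quadratic cost. If the coefficients are
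smooth and the list of active actions does not change, the switching boundaries
are smooth and the optimal state is a pathwise unique strong solution.
\end{abstract}

\section{Introduction}
We study a controller who chooses, at each instant, one of finitely many
drift--variance pairs for a scalar diffusion and pays a cost $G$ at the final
time. Dynamic programming reduces the choice to a comparison of linear
expressions in the derivatives $v_x$ and $v_{xx}$ of the value function. The
structural questions are how often the best action changes along the state
axis, in which order, and how regularly the switching points move with time.

The closest result is due to Miao \cite{Miao}. It assumes H\"older continuous
coefficients and a cost $G\in C^{3+\alpha}_\loc$ for which $G''$ is globally
H\"older continuous and both $G''$ and $(G'/G'')'$ lie between positive
constants. The conclusion is that $R=v_x/v_{xx}$ increases strictly from
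$-\infty$ to $\infty$. The vertices of the lower convex hull of the action
points are then optimal on consecutive intervals, with continuous boundaries,
and a weak optimal control exists. That paper points out that its argument gives
neither transversality nor differentiability of the boundaries.

Several other works are related. Miao and Bai \cite{MiaoBai} treat a quadratic
cost and an interval of controls, and prove $R_x>0$ on $\{v_x>0\}$. There the
optimal variance is a Lipschitz function of $R$, whereas with finitely many
actions it jumps. Particular bang-bang problems with controlled variance are
solved in \cite{McNamara83,ChenWuZhou}. In portfolio problems that duality
makes linear, the monotonicity of risk aversion is inherited from the terminal
utility \cite{BianMiaoZheng,KZ}, and \cite{KZ} also uses zero counting.
Free boundaries between two operators are studied by flatness methods in
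\cite{CDS,KSC}.

Two obstacles stand in the way of extending \cite{Miao}. Its proof inverts
$v_x$, which is impossible without convexity. In addition, when the
coefficients depend on time, the equation for the crossing slope has a source
of arbitrary sign on the unknown switching curves. The strong maximum principle
therefore does not show that the slope is positive.

Our first contribution is an order theorem without convexity or smoothness. We
assume that $G$ has at most exponential growth, decreases and then increases,
and has a derivative with log-concave positive and negative parts. Apart from
the trivial case $G'=ce^{\lambda x}$, we show that the polar angle of
$(v_x,v_{xx})$ is strictly increasing, and we compute its range from the tails
of $G$. This gives the exact list of active actions, which may now include
upper-hull vertices. The ordering theorems of \cite{Miao} are a special case.
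Among nonmonotone, locally absolutely continuous costs of this shape and
growth, log-concavity cannot be weakened. The proof starts from the observation
that $v_x$ and $v_{xx}$ solve the same linear equation. Sturm's principle on
sign changes \cite{Nickel,Matano,Angenent,Galaktionov} then applies to all
their linear combinations.

Our second contribution determines, in the H\"older scale, when transversality
holds for all action sets. It holds for the costs above whenever the
coefficients are Lipschitz in time. For each $\gamma<1$ it fails for some pair
of actions with $C^\gamma$ coefficients and $G(x)=x^2/2$, so it can fail under
the assumptions of \cite{Miao}. The positive result uses the monotonicity of
the optimal variance on each side of the minimizer of $v$. Self-similar
profiles are a known tool for small-interval probabilities of controlled
martingales \cite{McNamara85,Clark,AZ}. We run such a profile on the clock
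given by the variance at its inflection point. Monotonicity then forces the
angle to increase to an order strictly below two, which is enough to dominate
the source.

Our third contribution concerns the boundaries and the optimal process. While
the list of active actions is unchanged, $W^{n+1,\infty}$ coefficients give
boundaries of class $C^{n,\gamma}$ for all $\gamma<1$. If $n\ge1$ and the list
never changes, the optimal state is a pathwise unique strong solution. These
conclusions hold, with $C^\infty$ boundaries, for every time-independent action
set.

Section~\ref{sec:model} states the problem and the assumptions.
Sections~\ref{sec:order} and~\ref{sec:hull} present the analytical results and
the feedback, and Section~\ref{sec:sharp} treats sharpness. The longer proofs
are in the appendices. They use no result of \cite{Miao}.

\section{Weak formulation and assumptions on the terminal cost}\label{sec:model}
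The model and its notation are those of \cite{Miao}. The actions are
$i\in\{1,\dots,N\}$, and $\tau\in(0,T]$ is the time to go. An admissible system
consists of a filtered probability space satisfying the usual conditions, a
Brownian motion $W$, a progressively measurable action process $I$, and the
state
\[
 X_s=x-\int_0^s\beta_{I_r}(\tau-r)\,dr
 +\int_0^s\sqrt{a_{I_r}(\tau-r)}\,dW_r,\qquad 0\le s\le\tau .
\]
The value $v(\tau,x)$ is the infimum of $\E G(X_\tau)$ over admissible systems.
With $A_i=a_i/2$, the Bellman equation is
\begin{equation}\label{eq:hjb}
 v_\tau=\min_i\{A_i(\tau)v_{xx}-\beta_i(\tau)v_x\}.
\end{equation}
We extend the coefficients beyond $T$ by their values at $T$, so that interior
estimates apply at $\tau=T$. The space $W^{1,2}_p$ consists of the functions
$z$ with $z,z_x,z_{xx},z_\tau\in L^p$. A locally finite measure on $\R$ is
called \emph{log-concave} if it is zero, is a point mass, or has a log-concave
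density. Its total mass may be infinite.

\begin{assumption}\label{ass:main}
\leavevmode
\begin{enumerate}
\item The coefficients are Borel functions with
$0<\underline A\le A_i\le\overline A$ and $|\beta_i|\le\overline\beta$.
\item For some $M$, $|G(x)|\le Me^{M|x|}$. For some $x_0\in[-\infty,\infty]$,
$G$ is nonincreasing on $(-\infty,x_0)$ and nondecreasing on $(x_0,\infty)$.
\item In the Jordan decomposition $dG=\mu_+-\mu_-$, both $\mu_+$ and $\mu_-$
are log-concave. Moreover, $dG$ is not of the form $ce^{\lambda x}dx$ with
$c,\lambda\in\R$.
\end{enumerate}
\end{assumption}

In the excluded case $v_x$ remains a multiple of $e^{\lambda x}$ and no
threshold is needed. The costs of \cite{Miao} satisfy the assumption, because
$(\log|G'|)'=G''/G'$ decreases on each side of $x_0$. So do
\[
 |x|^p\ \ (p\ge1),\qquad c_1x^++c_2x^-\ \ (c_1,c_2>0),\qquad
 (|x|-1)^+,\qquad e^x-x,
\]
and the nonconvex costs $\min(x^2,1)$, $1-e^{-x^2}$ and $\1_{\{|x|>1\}}$.

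The tails of $G$ enter through the numbers
\[
 \lambda_\pm=\lim_{x\to\pm\infty}\frac1x\log|G(x+1)-G(x)|,\qquad \log0=-\infty .
\]
By log-concavity these limits exist, with $\lambda_+\in[-\infty,\infty)$ and
$\lambda_-\in(-\infty,\infty]$. Using the decreasing bijection
$\arccot:[-\infty,\infty]\to[0,\pi]$, set
\begin{equation}\label{eq:ends}
 \Theta_-=\arccot\lambda_--\pi\1_{\{\mu_-\ne0\}},\qquad
 \Theta_+=\arccot\lambda_+-\pi\1_{\{\mu_+=0\}}.
\end{equation}

\begin{remark}[Reflection]\label{rem:reflect}
Replacing $(x,\beta_i)$ by $(-x,-\beta_i)$ preserves
Assumption~\ref{ass:main} and changes the sign of $v_x$ but not of $v_{xx}$.
Statements on $\{v_x<0\}$ thus follow from those on $\{v_x>0\}$.
\end{remark}

\section{The common linear equation, strict order, and transversality}
\label{sec:order}

\subsection{One equation for two derivatives}
Throughout, we write
\[
 u=v_x,\qquad w=v_{xx},\qquad g_i=A_iw-\beta_iu,\qquad H=\min_ig_i .
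\]
Let $i^*(\tau,x)$ be the smallest label among the minimizers of least variance,
and put $A=A_{i^*}$ and $\beta=\beta_{i^*}$. The next proposition justifies
this notation. It requires no shape condition.

\begin{proposition}[Regularity and the common equation]\label{prop:reg}
Let Assumption~\ref{ass:main}(1) hold. Suppose $|G(x)|\le Me^{M|x|}$ and $G$ is
continuous outside a finite set.
\begin{enumerate}
\item On $(0,T]\times\R$, the functions $v,u,w$ are locally H\"older continuous
and $w_x\in L^2_\loc$. The local bounds depend only on
$\underline A,\overline A,\overline\beta,M,T$. Equation \eqref{eq:hjb} holds
almost everywhere, and $v(\tau,x')\to G(x)$ as $(\tau,x')\to(0,x)$ whenever $G$
is continuous at $x$.
\item Both $u$ and $w$ are weak solutions of
\begin{equation}\label{eq:common}
 z_\tau=(Az_x-\beta z)_x .
\end{equation}
\item If $G\in C^3$ and its derivatives grow at most exponentially, then $u$
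and $w$ extend continuously to $\tau=0$ with values $G'$ and $G''$. They grow
at most exponentially in $x$, uniformly in $\tau$.
\item Let a sequence of problems satisfy the opening hypotheses with the same
constants. If their coefficients converge almost everywhere to the given ones,
and their costs converge to $G$ locally uniformly outside a finite set, then
the corresponding $v,u,w$ converge locally uniformly on $(0,T]\times\R$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:reg}.
\end{proof}

We say that a function \emph{shows} an alternating list of signs if it takes
those strict signs at some increasing sequence of points. The following form of
Sturm's principle is proved by the nodal-domain argument of
\cite{Nickel,Matano}.

\begin{lemma}[Sign patterns]\label{lem:sturm}
Let $z$ be a weak solution of \eqref{eq:common} that is continuous on
$[0,T]\times\R$ and satisfies $|z|\le Ce^{k|x|}$. Every alternating list shown
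by $z(\tau,\cdot)$ is shown by $z(0,\cdot)$.
\end{lemma}
\begin{proof}
Suppose a component $\Omega$ of $\{z>0\}$ in $[0,\tau]\times\R$ misses the
initial line. For $\delta>0$, the function $z_\delta=(z-\delta)^+\1_\Omega$
agrees near each point with either $(z-\delta)^+$ or $0$, and it vanishes near
the initial line. We may therefore test \eqref{eq:common} with
$\zeta^2z_\delta$, where $\zeta=\zeta(x)$ is Lipschitz with compact support.
Young's inequality gives
\[
 \int\zeta^2z_\delta^2(t,x)\,dx
 \le C\int_0^t\!\!\int(\zeta^2+\zeta_x^2)z^2\1_\Omega\,dx\,dt' .
\]
Let $\delta\downarrow0$, and then let $\zeta$ tend to $e^{-(k+1)|x|}$ through
cutoffs. Gronwall's inequality gives $z\1_\Omega=0$, a contradiction. The same
argument applies to $-z$.

Each point $(\tau,x)$ with $z\ne0$ is thus joined to the initial line by a path
in the strip on which $z$ keeps its sign. Paths of opposite signs are disjoint,
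so their endpoints occur in the same order on both sides of the strip.
\end{proof}

\subsection{Strict order of the angle}
Since $w$ may vanish, we replace the ratio $u/w$ by a Pr\"ufer angle.

\begin{theorem}[Strict spatial order]\label{thm:order}
Under Assumption~\ref{ass:main}, $w>0$ wherever $u=0$. Hence there are
continuous functions $\rho>0$ and $\Theta\in(-\pi,\pi)$ on $(0,T]\times\R$ with
\[
 u=\rho\sin\Theta,\qquad w=\rho\cos\Theta .
\]
For every $\tau>0$, $\Theta(\tau,\cdot)$ is a strictly increasing bijection
from $\R$ onto $(\Theta_-,\Theta_+)$.

Moreover, there is $\varepsilon\in(0,1)$, depending only on
$\underline A/\overline A$, with the following property. For each compact set
$\mathcal K\subset\{u\ne0\}$ there are $c,r_0>0$ such that
\begin{equation}\label{eq:subquadratic}
 \Theta(\tau,x+r)-\Theta(\tau,x-r)\ge c\,r^{2-\varepsilon},
 \qquad (\tau,x)\in\mathcal K,\quad 0<r\le r_0 .
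\end{equation}
\end{theorem}
\begin{proof}
Appendix~\ref{app:weak} proves monotonicity and identifies the limits at
infinity. Appendix~\ref{app:strict} proves strictness and
\eqref{eq:subquadratic}.
\end{proof}

For the costs of \cite{Miao}, $\lambda_\pm=0$ and $\Theta_\pm=\pm\pi/2$. Then
$w>0$, and $R=\tan\Theta$ increases strictly onto $\R$, which is the strict
order theorem of that paper. Its global two-sided bounds on $w$ depend on
uniform convexity and are not part of our statement.

\subsection{Transversality}
\begin{theorem}[Transversality]\label{thm:trans}
Let Assumption~\ref{ass:main} hold, and let all $a_i,\beta_i$ be Lipschitz on
$[0,T]$. Then $v_\tau$ and $v_{\tau x}$ are continuous and $v_{xxx}$ is locally
bounded on $(0,T]\times\R$. Moreover,
\begin{equation}\label{eq:J}
 J:=v_\tau v_{xx}-v_xv_{\tau x}>0\qquad\text{everywhere on }(0,T]\times\R .
\end{equation}
For each $\tau>0$, $\Theta_x=J/(A\rho^2)$ for almost every $x$. Thus $\Theta$
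is locally bi-Lipschitz in $x$, locally uniformly in $\tau>0$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:strict}.
\end{proof}

In the setting of \cite{Miao}, with Lipschitz coefficients, this says that
$R_x=J/(Aw^2)$ lies locally between positive constants, on both sides of every
switching boundary.

\section{The ordered feedback, its boundaries, and verification}\label{sec:hull}
Fix $\tau$, let $P_i=(\beta_i,A_i)$, and identify actions with the same point.
Since
\[
 g_i=\rho\,(A_i\cos\Theta-\beta_i\sin\Theta),
\]
the optimal action depends on the state only through $\Theta$.

For all but finitely many angles $\omega\in(-\pi,\pi)$, the quantity
$A_i\cos\omega-\beta_i\sin\omega$ is minimized at a single vertex of the convex
hull of the $P_i$. Let $\omega_1<\dots<\omega_{K-1}$ be the exceptional angles
in $(\Theta_-,\Theta_+)$, and let $j_1,\dots,j_K$ be the minimizers on the
successive complementary intervals. We call $j_1,\dots,j_K$ the \emph{active
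list}. Its entries are consecutive vertices in counterclockwise order, and
\begin{equation}\label{eq:edge}
 P_{j_{k+1}}-P_{j_k}=|P_{j_{k+1}}-P_{j_k}|\,(\cos\omega_k,\sin\omega_k).
\end{equation}
The angles that select a given vertex form an arc of the circle. An action can
therefore appear twice only if its open arc contains $\pi$. It is then the
unique action of largest variance, and it appears as $j_1$ and $j_K$.

\begin{theorem}[Ordered active set and smooth boundaries]\label{thm:active}
Let Assumption~\ref{ass:main} hold.
\begin{enumerate}
\item For each $\tau>0$ there are unique points
$s_1(\tau)<\dots<s_{K-1}(\tau)$ with
$\Theta(\tau,s_k(\tau))=\omega_k(\tau)$. On the $K$ successive open intervals
they determine, the unique minimizing actions are $j_1,\dots,j_K$.
\item Suppose the coefficients are continuous and the active list is constant
on an open interval $\mathcal T\subset(0,T)$. Then each $s_k$ is continuous on
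$\mathcal T$.
\item If in addition $a_i,\beta_i\in W^{n+1,\infty}(0,T)$ for an integer
$n\ge0$, then $s_k\in C^{n,\gamma}_\loc(\mathcal T)$ for every $\gamma<1$. In
particular, smooth coefficients give $s_k\in C^\infty(\mathcal T)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (1) follows from Theorem~\ref{thm:order}. In part (2), $\omega_k$ is
continuous by \eqref{eq:edge}, while $\Theta$ is jointly continuous and
strictly increasing in $x$. Part (3) is proved in Appendix~\ref{app:smooth}.
\end{proof}

The active list is computed without solving \eqref{eq:hjb}, but it depends on
the tails of the cost. Consider the four actions
$(\beta_i,a_i)=(1,1.25),(1.5,2.5),(1.75,4.5),(2,4.25)$ used in \cite{Miao}. The
hull edges $3\to1\to2\to4\to3$ have angles $\arctan\frac{13}6-\pi$,
$\arctan\frac54$, $\arctan\frac74$ and $\pi-\arctan\frac12$. The theorem gives
the following lists at every positive time.
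\begin{center}
\begin{tabular}{lll}
\toprule
Terminal cost & $(\Theta_-,\Theta_+)$ & Active list\\
\midrule
$e^x-x$ & $(-\pi/2,\pi/4)$ & $1$\\
$|x|^p$, $p\ge1$ & $(-\pi/2,\pi/2)$ & $1,2,4$\\
$\min(x^2,1)$ or $\1_{\{|x|>1\}}$ & $(-\pi,\pi)$ & $3,1,2,4,3$\\
\bottomrule
\end{tabular}
\end{center}
In the last row, the action removed by the lower-hull screen is optimal on two
half-lines.

\begin{theorem}[Verification and strong uniqueness]\label{thm:verify}
Let Assumption~\ref{ass:main} hold, and fix $(\tau,x)$.
\begin{enumerate}
\item The closed-loop equation
\begin{equation}\label{eq:closed}
 dX_s=-\beta(\tau-s,X_s)\,ds+\sqrt{2A(\tau-s,X_s)}\,dW_s,\qquad X_0=x,
\end{equation}
has a weak solution. An admissible system is optimal if and only if
$P_{I_s}(\tau-s)=(\beta,A)(\tau-s,X_s)$ holds $ds\otimes\mathbb P$-almost
everywhere.
\item Suppose $a_i,\beta_i\in W^{2,\infty}(0,T)$, the active list is constant
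on $(0,T)$, and $\tau<T$. Then \eqref{eq:closed} has a pathwise unique strong
solution. On every stochastic basis there is therefore exactly one optimal
state process.
\end{enumerate}
\end{theorem}
\begin{proof}
Weak existence is established in Appendix~\ref{app:reg}. By
\eqref{eq:gap} there, a system is optimal exactly when $g_{I_s}=H$ almost
everywhere along it. The set where two distinct points $P_i$ both minimize has
finite time sections, so it is Lebesgue null. By Krylov's estimate
\cite[Chapter~2]{Krylov80}, no admissible state spends positive time in it.
This proves (1).

For (2), fix $\delta\in(0,\tau)$. On $[0,\tau-\delta]$ the curves
$c_k(s)=s_k(\tau-s)$ are $C^1$ and disjoint. Let $\chi$ be a smooth bump with
$\chi(0)=1$ and sufficiently small support. The flow of the vector field
$\sum_k\dot c_k(s)\chi(x-c_k(s))$ carries $c_k(0)$ to $c_k(s)$ and is the
identity outside a compact set. Apply its inverse to $X$.

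The resulting equation has bounded drift. Its diffusion coefficient
$\sigma(s,y)$ lies between positive constants, is uniformly Lipschitz in $y$
between the fixed points $c_k(0)$, and is constant in $y$ on two half-lines.
Hence $|\sigma(s,y)-\sigma(s,y')|^2\le|f(y)-f(y')|$ for a bounded increasing
function $f$. These conditions imply pathwise uniqueness by the theorem of
Nakao and Le Gall; see \cite{LeGall} and \cite[Theorem~IX.3.5]{RY}. Let
$\delta\downarrow0$ and apply the Yamada--Watanabe theorem.
\end{proof}

\section{Sharpness of the structural assumptions}\label{sec:sharp}

\subsection{The shape condition}
\begin{proposition}[Necessity of log-concavity]\label{prop:necessary}
Let $G$ be locally absolutely continuous and nonmonotone, and let it satisfy
Assumption~\ref{ass:main}(2). Then Assumption~\ref{ass:main}(3) holds if and
only if $\{x:g_1(\tau,x)<g_2(\tau,x)\}$ is connected for every $\tau\in(0,T]$
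and every time-independent set of two actions with $0<a_1<a_2$.
\end{proposition}
\begin{proof}
Sufficiency follows from Theorem~\ref{thm:active}, since action 1 does not have
the largest variance.

Conversely, suppose (3) fails. By reflection we may assume that $(G')^+$ has no
log-concave version. Then the log-concavity inequality fails at three Lebesgue
points $y_1<y_2<y_3$ of $G'$, with $G'(y_1),G'(y_3)>0$. Choose $\lambda$ so
that $h=e^{-\lambda x}G'$ takes equal values at $y_1$ and $y_3$. Choose also a
Lebesgue point $y_0$ with $G'(y_0)<0$; necessarily $y_0<y_1$. Then
\[
 h(y_0)<h(y_1)>h(y_2)<h(y_3).
\]
The same inequalities hold for the averages of $h$ over small disjoint
intervals about these points. Since $v(\tau,\cdot)\to G$ locally uniformly,
integration by parts shows that they hold for the averages of
$e^{-\lambda x}u(\tau,x)$ when $\tau$ is small. By the mean value theorem,
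$w-\lambda u$ then shows $(+,-,+)$. For the actions $P_1=(0,1)$ and
$P_2=(\lambda,2)$ this function is $g_2-g_1$.
\end{proof}

If $G$ is convex, nonmonotone, and satisfies Assumption~\ref{ass:main}, then
$\lambda_-\le0\le\lambda_+$ and $|\Theta|<\pi/2$. By \eqref{eq:edge}, $\beta$
then increases strictly along the active list. Thus, among nonmonotone convex
costs of at most exponential growth, Assumption~\ref{ass:main}(3) describes
exactly those for which all action regions are connected for all action sets.

\subsection{The time regularity}
\begin{theorem}[A degenerate crossing]\label{thm:counter}
For every $\gamma\in(1/2,1)$ there are a horizon $T$ and two actions, with
constant positive variances and drifts in $C^\gamma([0,T])$, that have the
following property. For $G(x)=x^2/2$, the ratio $R=v_x/v_{xx}$ satisfies
\[
 |R(T,x)-R(T,\bar x)|\le C|x-\bar x|^{2\gamma}
\]
near the switching point $\bar x=s_1(T)$. In particular, $R_x(T,\bar x)=0$.
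\end{theorem}
\begin{proof}
See Appendix~\ref{app:counter}.
\end{proof}

The ratio of the two variances depends on $\gamma$. The example shows that no
fixed H\"older exponent below one can replace the Lipschitz hypothesis in
Theorem~\ref{thm:trans}. It also shows that $\varepsilon$ in
\eqref{eq:subquadratic} cannot be chosen independently of
$\underline A/\overline A$.

\section{Conclusion}
The order of the optimal actions comes from log-concavity of the marginal cost
on the two sides of the target. The tails of the cost determine which arc of
the hull is used, and convexity confines that arc to the lower hull. Lipschitz
dependence on time makes the crossings transversal. With smooth coefficients
and a fixed active list, this leads to smooth boundaries and a strong optimal
control. Running costs, vanishing variances, and state-dependent coefficients
are not covered by these arguments.

\appendix
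\section{Regularity: approximation and identification of the value}
\label{app:reg}

\subsection{Linear estimates used in the proofs}
We use three published results. In each, $k$ is measurable and lies between
positive constants, and $k_1$ is bounded and measurable.

\emph{(L1) H\"older and energy estimates} \cite[Chapter~III]{LSU}. Let $z$ be a
weak solution of $z_\tau=(kz_x+k_1z+f)_x$ in a cylinder. On any smaller
cylinder, a H\"older norm of $z$ and $\norm{z_x}_{2}$ are bounded by
$C(\norm z_{2}+\norm f_\infty)$. The estimate holds up to the initial line if
the Lipschitz norm of the initial datum is added on the right.

\emph{(L2) Harnack inequality} \cite{AS}. If such a solution is nonnegative in
$\{|\tau-\tau_1|<9r^2,\ |x-x_1|<3r\}$, where $r\le1$, then
\[
 \sup_{|x-x_1|\le r}z(\tau_1-r^2,x)\le C\bigl(z(\tau_1,x_1)+r\norm f_\infty\bigr),
\]
with $C$ independent of $r$. When $f=0$, a nonnegative solution in an open
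rectangle that is positive at one point is positive at all later points.

\emph{(L3) Sobolev estimates} \cite{KimKrylov}, in interior form. Suppose $k$
is uniformly continuous in $\tau$, uniformly in $x$. If
$z\in W^{1,2}_{2,\loc}$ is bounded and $f=z_\tau-kz_{xx}-k_1z_x\in L^p$, with
$2\le p<\infty$, then on smaller cylinders
$\norm z_{W^{1,2}_p}\le C(\norm f_p+\norm z_p)$. For $p>3$, the parabolic
embedding \cite[Chapter~II]{LSU} makes $z_x$ continuous and makes $z$ H\"older
continuous in $\tau$ with exponent $1-3/(2p)$.

\subsection{Proof of Proposition~\ref{prop:reg}}
We use the soft minimum, as in \cite{Miao}, and the classical device of
differentiating a one-dimensional equation to put it in divergence form
\cite{Kruzhkov}.

\emph{Step 1: uniform estimates.} Mollify the coefficients in time and set
\[
 F^n(\tau,p,r)=-\frac1n\log\Bigl(\frac1N\sum_i
 e^{-n(A_i^n(\tau)r-\beta_i^n(\tau)p)}\Bigr).
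\]
This function is smooth and concave in $(p,r)$. It satisfies $F^n(\tau,0,0)=0$,
$\underline A\le F^n_r\le\overline A$ and $|F^n_p|\le\overline\beta$, and it
differs from the corresponding minimum by at most $n^{-1}\log N$. Choose
$G^n\in C_c^\infty$ with $|G^n|\le Ce^{M|x|}$, converging to $G$ locally
uniformly away from its discontinuities. The problem
$v^n_\tau=F^n(\tau,v^n_x,v^n_{xx})$, $v^n(0,\cdot)=G^n$, has a smooth solution
with bounded derivatives \cite[Chapter~6]{Krylov87}.

Write $u^n=v^n_x$ and $w^n=v^n_{xx}$. By the mean value formula,
$v^n_\tau=\tilde Aw^n-\tilde\beta u^n$ with
$\underline A\le\tilde A\le\overline A$ and $|\tilde\beta|\le\overline\beta$.
Hence $v^n(\tau,x)=\E G^n(x+Y)$, where $Y$ is the increment over time $\tau$ of
an It\^o process with these coefficient bounds. All such increments, including
$X_\tau-x$ for any admissible system, satisfy
\begin{equation}\label{eq:moments}
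 \E Y^2\le C\tau,\qquad \E e^{k|Y|}\le C_k\quad\text{for every }k .
\end{equation}
In particular $|v^n|\le Ce^{M|x|}$. Differentiation gives
\begin{equation}\label{eq:approx}
 u^n_\tau=(\tilde Au^n_x-\tilde\beta u^n)_x,\qquad
 w^n_\tau=(F^n_rw^n_x+F^n_pw^n)_x .
\end{equation}
Let $\zeta$ be a space--time cutoff. Testing the first equation with
$\zeta^4u^n$ gives $\iint\zeta^4(w^n)^2\le C\iint\zeta^2(u^n)^2$. For any
$\delta>0$ we also have
\[
 \iint\zeta^2(u^n)^2=-\iint v^n(\zeta^2u^n)_x
 \le\delta\iint\bigl[\zeta^4(w^n)^2+\zeta^2(u^n)^2\bigr]
 +C_\delta\iint_{\operatorname{supp}\zeta}(v^n)^2 .
\]
Thus $u^n$ and $w^n$ are bounded in $L^2_\loc$. By (L1) they are locally
uniformly H\"older continuous, and $w^n_x$ is bounded in $L^2_\loc$.

Under the hypothesis of part (3), choose $G^n\to G$ in $C^2_\loc$ with a common
exponential bound on three derivatives. The same argument then applies on
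$[0,T]\times[x-1,x+1]$, with the initial terms included. Its constants do not
depend on $x$, and its bounds are linear in the data. This gives continuity up
to $\tau=0$ and exponential growth, uniformly in $n$.

\emph{Step 2: the limit.} Along a subsequence, $v^n$ converges locally
uniformly, with two spatial derivatives, to a function $\bar v$. It solves
\eqref{eq:hjb} in time-integrated form. By \eqref{eq:moments},
$\bar v(\tau,x')\to G(x)$ at the continuity points of $G$. Form $u,w,g_i,H$ and
the Borel selector $i^*$ from $\bar v$. For almost every $\tau$, each
$g_i(\tau,\cdot)$ lies in $H^1_\loc$, so $H_x=(g_i)_x$ almost everywhere on
$\{H=g_i\}$. Therefore
\begin{equation}\label{eq:flux}
 H=Au_x-\beta u,\qquad H_x=Aw_x-\beta w .
\end{equation}
Since $u_\tau=H_x$ and $w_\tau=H_{xx}$, both functions solve \eqref{eq:common}.

\emph{Step 3: identification.} We first check that $X_\tau$ has no atoms for
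any admissible system. Fix $c\in\R$, and put $Z=X_\tau-c$ and
$d_s^2=(X_s-c)^2+\tau-s$. For $s$ close to $\tau$,
\[
 \E[Z^2\mid\mathcal F_s]\ge c_1d_s^2,\qquad
 \E[Z^4\mid\mathcal F_s]\le c_2d_s^4 .
\]
By Cauchy--Schwarz, $\mathbb P(Z\ne0\mid\mathcal F_s)\ge c_1^2/c_2$. As
$s\uparrow\tau$, the left side converges to $\1_{\{Z\ne0\}}$, because $X$ is
continuous. Hence $Z\ne0$ almost surely.

Now apply the It\^o--Krylov formula \cite[Section~2.10]{Krylov80} to
$\bar v\in W^{1,2}_{\infty,\loc}$ on $[0,\tau-\delta]$. Remove the localization
and let $\delta\downarrow0$, using \eqref{eq:moments} and the absence of atoms.
We obtain
\begin{equation}\label{eq:gap}
 \E G(X_\tau)-\bar v(\tau,x)=\E\int_0^\tau(g_{I_s}-H)(\tau-s,X_s)\,ds\ge0 .
\end{equation}
Equation \eqref{eq:closed} has bounded, Borel, uniformly nondegenerate
coefficients, so it has a weak solution \cite[Section~2.6]{Krylov80}. For that
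solution the right side of \eqref{eq:gap} vanishes. Thus $\bar v=v$, which
proves parts (1)--(3).

For part (4), the bounds in part (1) give compactness. Every limit solves
\eqref{eq:hjb} and, by \eqref{eq:moments}, attains $G$ outside a finite set.
Step 3 identifies it with $v$. \qed

\section{Monotonicity and range of the angle}\label{app:weak}
Let Assumption~\ref{ass:main} hold. If $G$ is monotone, we may assume by
reflection that it is nondecreasing.

\emph{Step 1: if $G$ is not monotone, $u(\tau,\cdot)$ takes both signs.}
Here $x_0$ is finite and $G$ is bounded below. Put
$L=G(-\infty)\in(-\infty,\infty]$. By \eqref{eq:moments},
$\liminf_{x\to-\infty}v(\tau,x)\ge L$. We claim that $v(\tau,x)<L$ for some
$x$. This is clear if $L=\infty$.

If $L<\infty$, then $\mu_-\ne0$ provides $d\in\R$ and $\delta>0$ such that
$G\le L$ almost everywhere on $(-\infty,d)$ and $G\le L-\delta$ on
$(d-\delta,d)$. A constant action gives a nondegenerate Gaussian increment $Y$,
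and
\[
 v(\tau,x)-L\le-\delta\,\mathbb P(d-\delta<x+Y<d)
 +\E\bigl[|G(x+Y)-L|;\ x+Y>d\bigr].
\]
As $x\to-\infty$, the second term is negligible relative to the first. This
proves the claim, so $u(\tau,\cdot)$ is negative somewhere. By reflection it is
also positive somewhere.

\emph{Step 2: $u(\tau,\cdot)$ does not show $(+,-)$, and its positive and
negative parts are log-concave.}
Suppose first that $G$ is as smooth as in Proposition~\ref{prop:reg}(3).
Lemma~\ref{lem:sturm} applied to $u$ gives the first assertion. For
$\lambda\in\R$, the function
\[
 z_\lambda=w-\lambda u=e^{\lambda x}(e^{-\lambda x}u)_x
\]
also solves \eqref{eq:common}. The positive and negative parts of
$e^{-\lambda x}G'$ are log-concave, hence unimodal. So this function decreases,
increases, and then decreases, with some phases possibly absent. Thus
$z_\lambda(0,\cdot)$ does not show $(+,-,+)$, and by Lemma~\ref{lem:sturm}
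neither does $z_\lambda(\tau,\cdot)$. If $G$ is nondecreasing, the same
reasoning shows that $u\ge0$ and that $z_\lambda(\tau,\cdot)$ does not show
$(-,+)$.

Suppose $u^+(\tau,\cdot)$ is not log-concave. Then there are $\lambda$ and
$y_1<y_2<y_3$ such that $h=e^{-\lambda x}u(\tau,\cdot)$ satisfies
$h(y_1)=h(y_3)>\max\{h(y_2),0\}$. Hence $z_\lambda$ shows $(-,+)$ in
$(y_1,y_3)$, which is impossible when $G$ is nondecreasing. Otherwise Step 1
gives $y_0<y_1$ with $h(y_0)<0$. Then $z_\lambda$ shows $(+,-,+)$, which is
again impossible. The negative part is treated by reflection.

For general $G$, write $G=G_++G_-$ with $dG_\pm=\pm\mu_\pm$. For large $n$ put
\[
 k_n(y)=\tfrac1{24}n^5(y^+)^4e^{-ny},\qquad
 G_n=G_+*k_n+G_-*k_n(-\,\cdot).
\]
Convolution preserves log-concavity \cite{Prekopa}. Here it moves the support
of $\mu_+$ to the right and that of $\mu_-$ to the left. Hence the preceding
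argument applies to $G_n$. Its conclusions, including $u\ge0$ in the
nondecreasing case, pass to the limit by Proposition~\ref{prop:reg}(4).

In particular, $q=w/u$ is nonincreasing in $x$ on each of the sets $\{u>0\}$
and $\{u<0\}$.

\emph{Step 3: the zeros of $u$.}
If $G$ is nondecreasing, then $u(\tau,\cdot)\not\equiv0$ for small $\tau$,
because $G$ is not constant. By (L2), $u>0$ everywhere.

Otherwise fix $\tau_1$ and a point $y$ with $u(\tau_1,y)>0$. For $\tau$ near
$\tau_1$, Step 2 gives $u\ge0$ on a fixed open right half-line containing $y$.
By (L2), $u(\tau_1,\cdot)>0$ there. Hence
$\{u(\tau_1,\cdot)>0\}=(m_+,\infty)$, and likewise
$\{u(\tau_1,\cdot)<0\}=(-\infty,m_-)$, with $m_-\le m_+$.

Choose $y_1<m_-$ and $y_2>m_+$ at which $w(\tau_1,\cdot)>0$. The signs of $u$
and $w$ at these two points persist for $\tau$ near $\tau_1$. Monotonicity of
$q$ then gives $w\ge0$ on $[y_1,y_2]$ at those times. Applying (L2) to $w$
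gives $w(\tau_1,\cdot)>0$ on $(y_1,y_2)$. Thus $u(\tau,\cdot)$ has exactly one
zero $m(\tau)$, it is continuous in $\tau$, and $w>0$ there.

Consequently $\Theta$ is well defined and continuous. It equals $\arccot q$ on
$\{u>0\}$ and $\arccot q-\pi$ on $\{u<0\}$, so it is nondecreasing in $x$.

\emph{Step 4: the limits at infinity.}
Write $\Delta f(x)=f(x+1)-f(x)$. The same increments $Y=X_\tau-x$ are available
from every initial state, so
\[
 \inf_Y\E\,\Delta G(x+Y)\le\Delta v(\tau,x)\le\sup_Y\E\,\Delta G(x+Y).
\]
On some half-line $[d,\infty)$ the function $\Delta G$ has one sign. By
\eqref{eq:moments}, the event $\{x+Y<d\}$ contributes $O(e^{-kx})$ as
$x\to\infty$, for every $k$ and uniformly in $Y$. Also, for each real
$\lambda$, $\E e^{\lambda Y}$ lies between positive constants.

It follows that for large $x$ we have $|\Delta v|\le Ce^{\lambda x}$ if
$\lambda>\lambda_+$, and $|\Delta v|\ge ce^{\lambda x}$ if $\lambda<\lambda_+$.
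Hence $x^{-1}\log|\Delta v|\to\lambda_+$. Since $q=(\log|u|)_x$ is monotone,
$q\to\lambda_+$ as $x\to\infty$. In the same way $q\to\lambda_-$ as
$x\to-\infty$. By \eqref{eq:ends}, $\Theta(\tau,\pm\infty)=\Theta_\pm$.

\section{Barriers, strict order, and transversality}\label{app:strict}

\subsection{The equation on the set where $u>0$}
By reflection it suffices to work on $\{u>0\}$. Put
\[
 \phi=\frac Hu=\min_i(A_iq-\beta_i),\qquad D=-q_x\ge0,\qquad b=2Aq-\beta .
\]
Then $D\in L^2_\loc$ and $b$ is locally bounded. From \eqref{eq:flux} we get
$\phi_x=Aq_x$ and $(\log u)_\tau=Aq_x+q\phi$. Differentiating the last identity
in $x$ gives
\begin{equation}\label{eq:q}
 q_\tau=(Aq_x)_x+bq_x .
\end{equation}
Let $V$ and $V_x$ be Lipschitz on a closed time strip, with compact support in
$\{u>0\}$. Testing \eqref{eq:q} with $V_x$ gives
\begin{equation}\label{eq:dual}
 \frac d{d\tau}\int VD\,dx=\int(V_\tau+AV_{xx}-bV_x)D\,dx .
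\end{equation}
At each time, the integral on the left means
$\int V_xq\,dx=\int V\,d(-q)$, which is continuous in $\tau$.

By our tie-breaking rule, $A$ is the right derivative of the concave function
$\min_i(A_iq-\beta_i)$ with respect to $q$. Since $q$ is continuous and
nonincreasing in $x$,
\begin{equation}\label{eq:Amono}
 A(\tau,\cdot)\ \text{is nondecreasing and left-continuous on }\{u>0\}.
\end{equation}

\subsection{Strictness}
At no time is $q$ constant on $\{u>0\}$. If $G$ is not monotone, this holds
because $q\to\infty$ as $x\downarrow m(\tau)$. If $G$ is nondecreasing, it
holds because $\lambda_->\lambda_+$ for a nonzero log-concave measure that is
not exponential.

Fix $(\tau_1,x_1)$ with $u>0$. Choose a Lipschitz path $\xi$ in $\{u>0\}$,
defined on $[\tau_1/2,\tau_1]$, that starts in the support of
$-dq(\tau_1/2,\cdot)$ and ends at $x_1$. For small $r$ put
\[
 V=e^{k\tau}\bigl((1-y^2)^+\bigr)^2,\qquad y=(x-\xi(\tau))/r .
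\]
For $|y|<1$,
\[
 e^{-k\tau}(V_\tau+AV_{xx}-bV_x)
 =k(1-y^2)^2+\frac{A(12y^2-4)}{r^2}+\frac{4(b+\dot\xi)y(1-y^2)}r .
\]
The middle term dominates the last near $|y|=1$. Elsewhere the first term
dominates if $k$ is large. By \eqref{eq:dual}, $\int VD$ is nondecreasing, so
it is positive at time $\tau_1$. Thus $q(\tau_1,x_1-r)>q(\tau_1,x_1+r)$ for all
small $r$, and $\Theta$ is strictly increasing.

\subsection{The bound of order below two}
\begin{lemma}[A profile for monotone variance]\label{lem:profile}
For $\nu\in(0,1]$ there are $\varepsilon\in(0,1)$, $y_*>0$, and a nonzero,
nonnegative, compactly supported $\Pi\in C^{1,1}(\R)$ such that, for almost
every $y$,
\begin{equation}\label{eq:profile}
 k\Pi''+y\Pi'+2\Pi\ge\varepsilon(\Pi+|\Pi'|)
\end{equation}
whenever $y<y_*$ and $\nu\le k\le1$, or $y>y_*$ and $k\ge1$.
\end{lemma}
\begin{proof}
Let $\delta=\sqrt\nu/4$ and let $n$ be a large integer. Define
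\[
 \Pi(y)=\begin{cases}
 (y+2\delta)^2/(4\delta),&-2\delta\le y\le0,\\
 (y+\delta)E(y),&0\le y\le\sqrt{2n},
 \end{cases}
 \qquad E(y)=\Bigl(1-\frac{y^2}{2n}\Bigr)^n,
\]
and $\Pi=0$ elsewhere. The pieces match to first order. On $(-2\delta,0)$ the
left side of \eqref{eq:profile} is at least $\nu/(2\delta)-2\delta>0$.

On $(0,\sqrt{2n})$ put $\sigma=(1-y^2/2n)^{-1}$. Then $E'=-y\sigma E$ and
$y^2\sigma/n=2(\sigma-1)$. Direct calculation gives
\begin{align*}
 \Pi''&=\sigma(y+\delta)E\Bigl[\Bigl(1-\frac1n\Bigr)y^2\sigma-1
 -\frac{2y}{y+\delta}\Bigr],\\
 \Pi''+y\Pi'+2\Pi&=E\Bigl[\delta+(\sigma-1)
 \bigl\{(y+\delta)\bigl((y^2-2)\sigma-1\bigr)-2y\bigr\}\Bigr].
\end{align*}
The bracket in the first line is convex, equals $-1$ at $0$, and tends to
$\infty$ at $\sqrt{2n}$. Let $y_*$ be its only zero. Then $k\Pi''\ge\Pi''$ for
all permitted values of $k$.

In the second line, the expression in braces is at least $4y$ for $y\ge3$. For
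$y\le3$ it is bounded, and $\sigma-1=O(1/n)$. For large $n$, the second line is
therefore at least $c\sigma E$ with $c>0$. Since $\Pi+|\Pi'|\le C\sigma E$, the
lemma follows.
\end{proof}

We now prove \eqref{eq:subquadratic}. Take $\nu=\underline A/\overline A$, and
let $\Pi$ be supported in $[-L,L]$. Let $\mathcal K\subset\{u>0\}$ be compact.
For $t_1>0$ put $\ell_1=\sqrt{(1+2\overline A)t_1}$. Choose $t_1$ so small that
the cylinders
\[
 [\tau_1-t_1,\tau_1]\times[x_1-L\ell_1,x_1+L\ell_1],
 \qquad(\tau_1,x_1)\in\mathcal K,
\]
lie in a fixed compact subset of $\{u>0\}$, on which
$|b|\ell_1\le\varepsilon\underline A$.

Fix $(\tau_1,x_1)\in\mathcal K$ and $0<r\le\sqrt{t_1}$. On $[0,t_1]$ consider
the equation
\[
 \ell(t)^2=r^2+2\int_0^tA_*(t')\,dt',\qquad
 A_*(t)=A\bigl(\tau_1-t,\,x_1+y_*\ell(t)\bigr).
\]
By \eqref{eq:Amono} and $y_*>0$, the Picard iterates starting from
$\ell\equiv r$ increase. They are bounded by $\ell_1$, and left continuity
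shows that their limit is a solution. It is Lipschitz and satisfies
$\ell\dot\ell=A_*$.

Put $V=\ell^{\varepsilon-2}\Pi(y)$, where $y=(x-x_1)/\ell$ and
$\ell=\ell(\tau_1-\tau)$. Then
\[
 V_\tau+AV_{xx}-bV_x=A_*\ell^{\varepsilon-4}
 \Bigl[\frac A{A_*}\Pi''+y\Pi'+(2-\varepsilon)\Pi-\frac{b\ell}{A_*}\Pi'\Bigr].
\]
By \eqref{eq:Amono}, $\nu\le A/A_*\le1$ for $y<y_*$, and $A/A_*\ge1$ for
$y>y_*$. Lemma~\ref{lem:profile} makes the bracket nonnegative. Hence
\eqref{eq:dual} gives
\[
 r^{\varepsilon-2}\norm\Pi_\infty
 \bigl[q(\tau_1,x_1-Lr)-q(\tau_1,x_1+Lr)\bigr]
 \ge\ell(t_1)^{\varepsilon-2}\int\Pi\Bigl(\frac{x-x_1}{\ell(t_1)}\Bigr)
 \,d\bigl(-q(\tau_1-t_1,x)\bigr).
\]
By strict monotonicity, the right side is a positive continuous function of
$(\tau_1,x_1,\ell(t_1))$ on the compact set
$\mathcal K\times[\sqrt{2\underline At_1},\ell_1]$. It is thus bounded below
independently of $r$. After rescaling $r$, we obtain for all small $r$
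\begin{equation}\label{eq:qlower}
 q(\tau_1,x_1-r)-q(\tau_1,x_1+r)\ge c\,r^{2-\varepsilon}.
\end{equation}
Since $q$ is locally bounded, this gives \eqref{eq:subquadratic} and completes
the proof of Theorem~\ref{thm:order}. \qed

\subsection{Proof of Theorem~\ref{thm:trans}}
For Lipschitz coefficients, the approximations of Appendix~\ref{app:reg}
satisfy $|F^n_\tau|\le C(|p|+|r|)$. The functions
$z^n=u^n_\tau=F^n_rw^n_x+F^n_pw^n$ are bounded in $L^2_\loc$ and solve
\[
 z^n_\tau=(F^n_rz^n_x+F^n_pz^n+F^n_\tau)_x ,
\]
with $F^n_\tau$ locally uniformly bounded. By (L1), the limit $u_\tau=H_x$ is
continuous and $w_\tau=H_{xx}\in L^2_\loc$. The function $v_\tau=H$ is
continuous, and \eqref{eq:flux} shows that $w_x$ is locally bounded.

Thus $u$ and $w$ belong to $H^1_\loc$ in space and time, and
$u,H\in W^{1,2}_{2,\loc}$. Since $w(\tau,\cdot)$ is locally Lipschitz,
\eqref{eq:flux} holds for every $\tau$ and almost every $x$. It gives
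\[
 J=wH-uH_x=A(w^2-uw_x)=A\rho^2\Theta_x .
\]
It remains to prove that the continuous function $J$ is positive. Where $u=0$
we have $J=Aw^2>0$.

On $\{u>0\}$ put $\psi=J/u^2=AD=-\phi_x$. This function is continuous and
nonnegative, and $\psi_x\in L^2_\loc$. The chain rule for a finite minimum and
\eqref{eq:q} give
\[
 \phi_\tau=Aq_\tau+f=-A\psi_x-b\psi+f,\qquad
 f=\dot A_{i^*}q-\dot\beta_{i^*}\in L^\infty_\loc .
\]
Hence $\psi_\tau=(A\psi_x+b\psi-f)_x$. Fix $(\tau_1,x_1)$, and apply
\eqref{eq:qlower} on a compact neighborhood of it. Together with (L2), this
yields for small $r$
\[
 \tfrac12c\,\underline A\,r^{1-\varepsilon}
 \le\sup_{|x-x_1|\le r}\psi(\tau_1-r^2,x)
 \le C\bigl(\psi(\tau_1,x_1)+r\bigr).
\]
If $\psi(\tau_1,x_1)=0$, this fails as $r\downarrow0$. Thus $J>0$ on $\{u>0\}$,
and by reflection on $\{u<0\}$. \qed

\section{Regularity of the switching curves}\label{app:smooth}
We prove Theorem~\ref{thm:active}(3) by a hodograph transformation, in the
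spirit of \cite{KN}. All statements are local near a point of the curve $s_k$.
Write $i=j_k$, $j=j_{k+1}$ and $(\Delta\beta,\Delta A)=P_j-P_i$.

\emph{Step 1: a coordinate that straightens the curve.} Define
\[
 \eta=A(g_i-g_j)=A(\Delta\beta\,u-\Delta A\,w).
\]
The quantity $d=A\Delta\beta-\beta\Delta A$ equals $A_i\beta_j-A_j\beta_i$ on
both sides of the curve. Since $Aw=H+\beta u$, it follows that
\[
 \eta=d(\tau)\,u-\Delta A(\tau)\,H .
\]
Thus $\eta\in W^{1,2}_{2,\loc}$ and $\eta_x$ is continuous. On the curve,
\eqref{eq:edge} gives $(u,w,H)=\rho\,(\Delta A,\Delta\beta,d)/|P_j-P_i|$.
Therefore
\[
 \eta=0,\qquad \eta_x=|P_j-P_i|\,J/\rho>0\qquad\text{on the curve.}
\]
Off the curve, $A$ and $\beta$ depend locally only on time. Both $u$ and $w$
solve $z_\tau=Az_{xx}-\beta z_x$ there. Hence, almost everywhere,
\[
 \eta_\tau-A\eta_{xx}+\beta\eta_x=S:=(A\Delta\beta)'u-(A\Delta A)'w,
\]
where the primes are time derivatives taken separately on each side.

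Let $\Xi(\tau,\cdot)$ be the local inverse of $\eta(\tau,\cdot)$, and put
$U(\tau,\eta)=u(\tau,\Xi(\tau,\eta))$. Then $s_k(\tau)=\Xi(\tau,0)$ and
$w=U_\eta/\Xi_\eta$. The pair $Z=(\Xi,U)$ lies in $W^{1,2}_{2,\loc}$ and has
continuous $Z_\eta$. This follows by mollifying $\eta$ and $u$, since $\eta_x$
is continuous and bounded away from zero. The chain rule gives
\[
 \Xi_\tau=A\Xi_\eta^{-2}\Xi_{\eta\eta}-S\Xi_\eta+\beta,\qquad
 U_\tau=A\Xi_\eta^{-2}U_{\eta\eta}-SU_\eta .
\]
This system has the form
\begin{equation}\label{eq:system}
 Z_\tau=\mathcal A(\tau,\operatorname{sgn}\eta,Z_\eta)Z_{\eta\eta}
 +\mathcal B(\tau,\operatorname{sgn}\eta,Z,Z_\eta),
\end{equation}
with scalar $\mathcal A>0$. The functions $\mathcal A$ and $\mathcal B$ are
smooth in $(Z,Z_\eta)$ and of class $W^{n,\infty}$ in $\tau$. Along the
solution, $\mathcal B$ is bounded, and $\mathcal A$ is uniformly continuous in
$\tau$, uniformly in $\eta$. By (L3), $Z\in W^{1,2}_{p,\loc}$ for all
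$p<\infty$.

\emph{Step 2: time derivatives.} Write $Z^{(l)}=\partial_\tau^lZ$. Let $m<n$,
and suppose $Z^{(l)}\in W^{1,2}_{p,\loc}$ for all $l\le m$ and $p<\infty$.
Then $Z^{(l)}$ and $Z^{(l)}_\eta$ are locally bounded for $l\le m$.
Differentiating \eqref{eq:system} $m$ times gives
\[
 Z^{(m)}_\tau-\mathcal AZ^{(m)}_{\eta\eta}=\mathcal R_m .
\]
Here $\mathcal R_m$ is affine in $(Z^{(l)}_{\eta\eta})_{l<m}$. Its coefficients
are Lipschitz in $\tau$ and smooth in $(Z^{(l)},Z^{(l)}_\eta)_{l\le m}$.

Let $Q$ be a time difference quotient of $Z^{(m)}$. It is locally bounded in
every $L^p$, uniformly in the step. The same is true of the difference
quotients of $Z^{(l)}_{\eta\eta}$ for $l<m$, while those of $Z^{(l)}$ and
$Z^{(l)}_\eta$ for $l<m$ are locally bounded. Hence
\[
 |Q_\tau-\mathcal AQ_{\eta\eta}|\le f\,(1+|Q|+|Q_\eta|),
\]
where $f$ is locally bounded in every $L^p$, uniformly in the step. For a
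cutoff $\zeta$, (L3) and H\"older's inequality give
\[
 \norm{\zeta^2Q}_{W^{1,2}_p}\le C\bigl(1+\norm{\zeta Q_\eta}_{3p/2}\bigr).
\]
Integrating $|\zeta Q_\eta|^{3p/2}$ by parts in $\eta$ gives
\[
 \norm{\zeta Q_\eta}_{3p/2}^2
 \le C\norm Q_{3p}\norm{\zeta^2Q_{\eta\eta}}_p+C\norm Q_{3p/2}^2 ,
\]
with norms taken over the support of $\zeta$. The two inequalities bound
$\zeta^2Q$ in $W^{1,2}_p$ independently of the step. Thus
$Z^{(m+1)}\in W^{1,2}_{p,\loc}$.

By induction, $\partial_\tau^n\Xi\in W^{1,2}_{p,\loc}$ for all $p<\infty$. The
embedding in (L3) gives $s_k=\Xi(\cdot,0)\in C^{n,\gamma}_\loc$ for all
$\gamma<1$. \qed

\section{Construction of the degenerate crossing}\label{app:counter}
Fix $\gamma\in(1/2,1)$ and put $\Gamma=2\gamma$. We prescribe a square-root
switching curve and recover a drift that produces it.

\emph{Step 1: a supersolution profile.}
Choose $\alpha\in((\Gamma+1)/3,1)$, and then $\delta\in(0,1)$ with
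$\alpha\delta^2/(4(1-\alpha))<3\alpha-\Gamma-1$. Put $c=4\delta/5$. For
$y\ge-c$ let $t=y+\delta$ and $\Pi_0=te^{-\alpha t^2/2}$. Then
\[
 \Pi_0''+y\Pi_0'+\Gamma\Pi_0
 =\bigl\{t[-\alpha(1-\alpha)t^2+\alpha\delta t+\Gamma+1-3\alpha]-\delta\bigr\}
 e^{-\alpha t^2/2}<0 .
\]
The number $k=\Pi_0'(-c)/\Pi_0(-c)=5/\delta-\alpha\delta/5$ satisfies $kc>3$.
Put $\nu=k^{-2}<1$, and extend $\Pi_0$ by $\Pi_0(-c)e^{k(y+c)}$ for $y<-c$.
There
\[
 \nu\Pi_0''+y\Pi_0'+\Gamma\Pi_0\le(\Gamma-2)\Pi_0<0 .
\]
Let $A_0(y)=\nu$ for $y<-c$ and $A_0(y)=1$ for $y>-c$. The function
$\Pi_1=(1+y^2)^{-\gamma}+(1+y^2)^{-1}$ satisfies
\[
 A_0\Pi_1''+y\Pi_1'+\Gamma\Pi_1=(\Gamma-2)y^{-2}+o(y^{-2}),\qquad|y|\to\infty .
\]
For small $\delta_1>0$, the $C^{1,1}$ function
$\widehat\Pi=\Pi_0+\delta_1\Pi_1$ therefore satisfies
\begin{equation}\label{eq:super}
 A_0\widehat\Pi''+y\widehat\Pi'+\Gamma\widehat\Pi\le0,\qquad
 \widehat\Pi\asymp(1+|y|)^{-\Gamma},\qquad
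 |\widehat\Pi'|\le C(1+|y|)^{-\Gamma-1}.
\end{equation}

\emph{Step 2: prescribing the curve.}
For a Borel function $\kappa$ with values in $[1/2,2]$, take the actions
\[
 P_1=(0,\nu),\qquad P_2=\bigl((1-\nu)/\kappa(\tau),\,1\bigr),
\]
and $G=x^2/2$. By Theorem~\ref{thm:order}, $w>0$ and $R^\kappa=u/w$ is strictly
increasing. Since $g_2-g_1=(1-\nu)w(1-R^\kappa/\kappa)$, the switch from action
1 to action 2 occurs where $R^\kappa=\kappa$.

Let $\kappa=1$ on $[0,1]$, and let $s$ be the switching curve on $(0,1]$. It is
smooth, by Theorem~\ref{thm:active} for the time-independent problem. For
$T=1+t_0$ with $t_0\le1$, extend it by
\[
 s(\tau)=\bar x-c\,\ell(\tau),\qquad \ell(\tau)=\sqrt{2(T-\tau)},\qquad
 \bar x=s(1)+c\sqrt{2t_0}.
\]
On the closed convex set $C([1,T];[1/2,2])$ consider the map
$\kappa\mapsto R^\kappa(\cdot,s(\cdot))$. The functions $u(1,\cdot)$ and
$w(1,\cdot)$ do not depend on this part of $\kappa$, and $R^\kappa(1,s(1))=1$.
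The H\"older bounds of Proposition~\ref{prop:reg}(1) are uniform in $\kappa$
and $t_0$. For small $t_0$, the map therefore sends the set into an
equicontinuous subset of itself. It is continuous by
Proposition~\ref{prop:reg}(4).

Schauder's theorem gives a fixed point, which we use from now on. Then $\kappa$
is continuous on $[0,T]$, and $s$ is its switching curve. Along the curve,
$u>0$ and $q=1/\kappa$.

\emph{Step 3: flatness at $(T,\bar x)$.}
Put $y=(x-\bar x)/\ell$ and $V=\ell^{-\Gamma}\widehat\Pi(y)$. For $1<\tau<T$ we
have $A=A_0(y)$ off the curve. Near $(T,\bar x)$, \eqref{eq:super} gives
\[
 V_\tau+AV_{xx}-bV_x\le C\ell^{-1}V,\qquad
 V\asymp(\ell+|x-\bar x|)^{-\Gamma},\qquad
 |V_x|\le C|x-\bar x|^{-\Gamma-1}.
\]
Let $\chi(x)$ be a cutoff with small support that equals one near $\bar x$. By
\eqref{eq:dual}, for $\tau$ near $T$,
\[
 \frac d{d\tau}\int\chi VD\,dx\le C\ell^{-1}\int\chi VD\,dx+C .
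\]
Since $\ell^{-1}$ is integrable, $\int\chi VD\,dx$ stays bounded as
$\tau\uparrow T$. For small $r$ it follows that
\[
 q(\tau,\bar x-r)-q(\tau,\bar x+r)\le Cr^\Gamma,\qquad T-r^2\le\tau\le T .
\]
Let $\chi_r$ be a standard mollifier of radius $r$ centered at $\bar x$. On the
same time interval, \eqref{eq:q} gives
\[
 \Bigl|\frac d{d\tau}\int q\chi_r\,dx\Bigr|
 =\Bigl|\int(A\chi_r'-b\chi_r)D\,dx\Bigr|\le Cr^{\Gamma-2}.
\]
Combining these two bounds, we obtain
\begin{equation}\label{eq:flat}
 |q(\tau,x)-q(T,\bar x)|\le C\bigl(\sqrt{T-\tau}+|x-\bar x|\bigr)^{2\gamma}.
\end{equation}
Since $R=1/q$, this gives the estimate in Theorem~\ref{thm:counter}.

\emph{Step 4: the drift is of class $C^\gamma$.}
The curve $s$ is locally Lipschitz on $(0,T)$. Near it, use the coordinate
$\eta=(x-s(\tau))/A$, and write $\tilde q(\tau,\eta)=q(\tau,x)$. Equation
\eqref{eq:q} becomes
\begin{equation}\label{eq:flattened}
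 A\tilde q_\tau=\tilde q_{\eta\eta}+(b+\dot s)\tilde q_\eta
\end{equation}
in the weak sense, and $A$ now depends only on the sign of $\eta$. The last
term is in $L^2_\loc$. Mollifying in time and applying (L3) with $p=2$ shows
that $\tilde q\in W^{1,2}_{2,\loc}$. Applying (L3) with large $p$ then shows
that $1/\kappa=\tilde q(\cdot,0)$ is locally $C^\gamma$ on $(0,T)$.

On the cylinder $\{T-3r^2<\tau<T-r^2/2,\ |\eta|<r\}$ we have
$r|b+\dot s|\le C$. Rescale this cylinder to unit size, and apply (L3) to
$\tilde q-q(T,\bar x)$. By \eqref{eq:flat},
\[
 [1/\kappa]_{C^\gamma([T-2r^2,\,T-r^2])}\le Cr^{-2\gamma}r^{2\gamma}=C .
\]
Summing over dyadic intervals shows that $1/\kappa$ is $C^\gamma$ up to $T$. It
is constant on $[0,1]$. Hence $\beta_2=(1-\nu)/\kappa\in C^\gamma([0,T])$. \qed

\begingroup
\small
\begin{thebibliography}{99}
\bibitem{Angenent} S.~Angenent. The zero set of a solution of a parabolic
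equation. \emph{J. Reine Angew. Math.}, 390:79--96, 1988.

\bibitem{AZ} S.~N. Armstrong and O.~Zeitouni. Local asymptotics for controlled
martingales. arXiv:1402.2402, 2014.

\bibitem{AS} D.~G. Aronson and J.~Serrin. Local behavior of solutions of
quasilinear parabolic equations. \emph{Arch. Ration. Mech. Anal.}, 25:81--122,
1967.

\bibitem{BianMiaoZheng} B.~Bian, S.~Miao, and H.~Zheng. Smooth value functions
for a class of nonsmooth utility maximization problems. arXiv:1005.3956, 2010.

\bibitem{CDS} L.~Caffarelli, D.~De~Silva, and O.~Savin. Two-phase anisotropic
free boundary problems and applications to the Bellman equation in 2D.
arXiv:1604.04499, 2016.

\bibitem{ChenWuZhou} Z.~Chen, P.~Wu, and X.~Zhou. Optimal state equation for
the control of a diffusion with two distinct dynamics. arXiv:2404.07618, 2024.

\bibitem{Clark} J.~T. Clark. Optimizing a variable-rate diffusion to hit an
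infinitesimal target at a set time. \emph{Electron. Commun. Probab.},
19(48):1--19, 2014.

\bibitem{Galaktionov} V.~A. Galaktionov. \emph{Geometric Sturmian Theory of
Nonlinear Parabolic Equations and Applications}. Chapman \& Hall/CRC, 2004.

\bibitem{KZ} S.~K\"allblad and T.~Zariphopoulou. On the Black's equation for
the risk tolerance function. arXiv:1705.07472, 2017.

\bibitem{KimKrylov} D.~Kim and N.~V. Krylov. Parabolic equations with
measurable coefficients. \emph{Potential Anal.}, 26:345--361, 2007.

\bibitem{KN} D.~Kinderlehrer and L.~Nirenberg. Regularity in free boundary
problems. \emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci.}, 4:373--391, 1977.

\bibitem{KSC} D.~Kriventsov and M.~Soria-Carro. A parabolic free transmission
problem: flat free boundaries are smooth. arXiv:2402.16805, 2024.

\bibitem{Kruzhkov} S.~N. Kruzhkov. Nonlinear parabolic equations with two
independent variables. \emph{Trudy Moskov. Mat. Obshch.}, 16:329--346, 1967.

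\bibitem{Krylov80} N.~V. Krylov. \emph{Controlled Diffusion Processes}.
Springer, 1980.

\bibitem{Krylov87} N.~V. Krylov. \emph{Nonlinear Elliptic and Parabolic
Equations of the Second Order}. Reidel, 1987.

\bibitem{LSU} O.~A. Ladyzhenskaya, V.~A. Solonnikov, and N.~N. Ural'tseva.
\emph{Linear and Quasilinear Equations of Parabolic Type}. American
Mathematical Society, 1968.

\bibitem{LeGall} J.-F. Le~Gall. Applications du temps local aux \'equations
diff\'erentielles stochastiques unidimensionnelles. In \emph{S\'eminaire de
Probabilit\'es XVII}, Lecture Notes in Math. 986, pages 15--31. Springer, 1983.

\bibitem{Matano} H.~Matano. Nonincrease of the lap-number of a solution for a
one-dimensional semilinear parabolic equation. \emph{J. Fac. Sci. Univ. Tokyo
Sect. IA Math.}, 29:401--441, 1982.

\bibitem{McNamara83} J.~M. McNamara. Optimal control of the diffusion
coefficient of a simple diffusion process. \emph{Math. Oper. Res.}, 8:373--380,
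1983.

\bibitem{McNamara85} J.~M. McNamara. A regularity condition on the transition
probability measure of a diffusion process. \emph{Stochastics}, 15:161--182,
1985.

\bibitem{Miao} L.~Miao. Optimal control of scalar diffusions with finite action
sets. arXiv:2610.37344, 2026.

\bibitem{MiaoBai} L.~Miao and L.~Bai. Stochastic linear--quadratic control with
interval constraints. arXiv:2612.12381, 2026.

\bibitem{Nickel} K.~Nickel. Gestaltaussagen \"uber L\"osungen parabolischer
Differentialgleichungen. \emph{J. Reine Angew. Math.}, 211:78--94, 1962.

\bibitem{Prekopa} A.~Pr\'ekopa. On logarithmic concave measures and functions.
\emph{Acta Sci. Math. (Szeged)}, 34:335--343, 1973.

\bibitem{RY} D.~Revuz and M.~Yor. \emph{Continuous Martingales and Brownian
Motion}. Springer, third edition, 1999.
\end{thebibliography}
\endgroup

\end{document}
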